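# Sparsity characterizes the linear convergence of deep synthesis regularization with ReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep synthesis regularization (DESYRE) solves an inverse problem by minimizing an $\ell^1$-penalized least squares functional over the input coefficients of a neural network. Obmann, Schwab and Haltmeier proved a linear convergence rate for this method under a variational inequality, for which they give sufficient conditions only in the linear case. In this paper, we remove this hypothesis for ReLU networks with finitely many distinct weights and biases, including convolutional networks on infinite grids. For every bounded linear forward operator, we prove that the linear rate holds if and only if all penalty-minimizing solutions are sparse. No source condition, injectivity or uniqueness is required. We extend the rate to all critical points in a fixed neighborhood of the solutions. Started in this neighborhood, soft thresholding with backpropagation attains it in $\mathcal O(\log(1/\delta))$ steps at noise level $\delta$. For activations such as tanh, or with infinitely many distinct weights, we show that convergence to a unique sparse solution can be arbitrarily slow.

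## 1 Introduction

Computed tomography and many other imaging problems ask for an unknown $u\in\mathbb U$ given indirect measurements

$$v_\delta=\mathbf Ku+z_\delta,\qquad \|z_\delta\|\le\delta. \tag{1}$$

The forward operator $\mathbf K\colon\mathbb U\to\mathbb V$ is a bounded linear map between Hilbert spaces, and $v=\mathbf Ku$ denotes the exact data. Since $\mathbf K$ need not have a continuous inverse, a stable reconstruction needs prior information. Its quality is measured by the decay of the error as $\delta\to0$.

### 1.1 Sparse regularization

A common prior is that $u$ is synthesized from a *sparse*, that is, finitely supported, coefficient sequence. It is imposed through the penalty [2]

$$\mathcal R(\xi):=\|\xi\|_{1,\mathbf w}=\sum_{\lambda\in\Lambda}w_\lambda|\xi_\lambda| .$$

For linear synthesis operators the theory is well developed. The rate $\mathcal O(\delta)$ was derived in [3] from a source condition and restricted injectivity, and the necessity of these conditions is analyzed in [4]. Flemming and Gerth [5] showed that injectivity and weak\*-to-weak continuity suffice if the solution is sparse. Non-unique solutions are treated in [6] under source-type conditions.

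For non-linear operators, rates are usually derived from variational inequalities [3, 7]. Under weak hypotheses such an inequality holds with some concave rate function [8], but this does not determine the rate. Explicit rates are known under two-sided Lipschitz estimates [9], which imply injectivity. See also [10] for a statistical setting.

### 1.2 Deep synthesis regularization

Obmann, Schwab and Haltmeier [1] use neural networks $\mathbf D_\alpha\colon\ell^2(\Lambda)\to\mathbb U$ for the synthesis and minimize

$$\mathcal S_{\alpha,v_\delta}(\xi):=\|\mathbf K\mathbf D_\alpha(\xi)-v_\delta\|^2+\alpha\mathcal R(\xi). \tag{2}$$

As $\alpha\to0$, the networks approximate a limit $\mathbf D$. We write $\mathbf F:=\mathbf K\circ\mathbf D$. The rate theorem [1, Theorem 2.9] assumes that $\alpha$ and the approximation error are of order $\delta$. It shows that minimizers of (2) are $\mathcal O(\delta)$-close to an $\mathcal R$-minimizing solution $\xi^\dagger$ of $\mathbf F(\xi)=v$, provided that

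$$\beta_1\|\xi-\xi^\dagger\|\le\mathcal R(\xi)-\mathcal R(\xi^\dagger)+\beta_2\|\mathbf F(\xi)-v\| \tag{3}$$

for all $\xi$ with $\mathcal R(\xi)<\rho$ and small residual. Here $\beta_1,\beta_2>0$ and $\rho>\mathcal R(\xi^\dagger)$ are constants.

Inequality (3) forces $\xi^\dagger$ to be unique. Sufficient conditions for it are given in [1] only for linear $\mathbf F$, so the rate is not established for the ReLU network used there. Moreover, the theorem concerns global minimizers of a non-convex functional.

### 1.3 Main results

We consider ReLU networks of finite depth and possibly infinite width whose weights and biases take finitely many values. For this class we prove the following.

- The linear rate holds if and only if every $\mathcal R$-minimizing solution is sparse (Theorem 2.9). The error is the distance to the solution set, measured in the stronger norm $\|\cdot\|_{1,\mathbf w}$. For the network of [1], the rate holds for every $\mathbf K$ and all attainable data.
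- The rate holds for all critical points near the solution set (Proposition 3.1). From there it is attained in $\mathcal O(\log(1/\delta))$ thresholding steps (Theorem 3.4).
- Neither the piecewise affine activation nor the finiteness of the parameter set can be dropped (Theorem 4.1).

The closest earlier results are [5] and the error bounds of Hoffman and Robinson [11, 12]. The proof in [5] works with the range of the adjoint and needs a linear, injective operator. The bounds in [11, 12] concern finitely many polyhedra; see [13] for the related theory of convex recovery problems. For finite $\Lambda$, the error bound in our Proposition 2.7 can also be deduced from [12]. On an infinite grid, however, a network has infinitely many affine pieces and $\mathbf K$ may have non-closed range. We therefore use a dilation argument instead. It rests on a local cone property, which is familiar as the definition of a polyhedron in piecewise linear topology [14]. To our knowledge, the characterization and the iteration bound for non-linear networks are new.

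### 1.4 Outline

Section 2 introduces the networks and characterizes the linear rate. Section 3 treats critical points and iterative minimization. Section 4 gives counterexamples for other networks, and Section 5 contains a summary and open questions.

## 2 Convergence analysis

We study the coefficient equation $\mathbf F(\xi)=v$. Norms without subscript are Hilbert space norms or operator norms. We write $\ell^1_{\mathbf w}:=\{\xi\mid\mathcal R(\xi)<\infty\}$ and $t_+:=\max\{t,0\}$, and $e_\lambda$ denotes the unit sequences.

### 2.1 Well-posedness

The following conditions are in force throughout.

**Assumption 2.1** (General setting).

- (A1) $\mathbb U,\mathbb V$ are real Hilbert spaces and $\mathbf K\colon\mathbb U\to\mathbb V$ is bounded and linear.
- (A2) $\Lambda\neq\emptyset$ is at most countable and $w_\lambda\ge1$ for all $\lambda\in\Lambda$.
- (A3) $\mathbf D$ and all $\mathbf D_\alpha$ are weakly sequentially continuous.
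- (A4) $\mathbf F(\xi)=v$ has a solution in $\ell^1_{\mathbf w}$.

Any weights with positive infimum satisfy (A2) after rescaling $\alpha$. This normalization gives $\|\xi\|\le\mathcal R(\xi)$. Under (A1)–(A3), the functional (2) has a minimizer for all $\alpha>0$ and $v_\delta\in\mathbb V$ [1, Theorem 2.3]. We define

$$\mathcal R^\dagger:=\inf\{\mathcal R(\xi)\mid\mathbf F(\xi)=v\},\qquad M:=\{\xi\mid\mathbf F(\xi)=v,\ \mathcal R(\xi)=\mathcal R^\dagger\},$$

and, for $\xi\in\ell^1_{\mathbf w}$,

$$d(\xi):=\inf_{p\in M}\mathcal R(\xi-p),\qquad f(\xi):=\|\mathbf F(\xi)-v\|+(\mathcal R(\xi)-\mathcal R^\dagger)_+ .$$

Then $M$ is the zero set of $f$. The next lemma is the standard compactness argument of [1, 3], stated in the norm we need.

**Lemma 2.2** (Compactness). *If $f(\xi_k)\to0$, then a subsequence of $(\xi_k)$ converges in $\ell^1_{\mathbf w}$ to an element of $M$. In particular, $M$ is non-empty and compact, the infimum defining $d$ is attained, and $\inf\{f(\xi)\mid d(\xi)>\varepsilon\}>0$ for all $\varepsilon>0$.*

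*Proof.* The sequence is bounded in $\ell^2$, so we may assume that $\xi_k\rightharpoonup p$. By (A3) we have $\mathbf F(p)=v$, and Fatou's lemma gives $\mathcal R(p)\le\mathcal R^\dagger$. Hence $p\in M$.

Let $I\subset\Lambda$ be finite, and let $\mathcal R_I$ denote the part of the sum $\mathcal R$ over $I$. Then

$$\mathcal R(\xi_k-p)\le\mathcal R_I(\xi_k-p)+\big(\mathcal R(\xi_k)-\mathcal R_I(\xi_k)\big)+\mathcal R_{\Lambda\setminus I}(p).$$

The upper limit of the right hand side is at most $2\mathcal R_{\Lambda\setminus I}(p)$, which is arbitrarily small for large $I$. This proves the first claim. The others follow from it, because $\inf f=0$ by (A4). ∎

### 2.2 ReLU synthesis networks

Let $n\ge0$, and let $\Lambda_0=\Lambda,\Lambda_1,\dots,\Lambda_n$ be at most countable sets. Starting from $z_0(\xi)=x_0(\xi)=\xi$, define

$$z_\ell(\xi):=\mathbf W_\ell\,x_{\ell-1}(\xi)+b_\ell,\qquad x_\ell(\xi):=(z_\ell(\xi))_+\qquad(\ell=1,\dots,n),$$

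$$\mathbf D(\xi):=u_0+\boldsymbol\Phi\big(x_n(\xi)-x_n(0)\big). \tag{4}$$

**Assumption 2.3** (ReLU synthesis network). The operator $\mathbf D$ has the form (4), where:

- (N1) $u_0\in\mathbb U$, and $\mathbf W_\ell\colon\ell^2(\Lambda_{\ell-1})\to\ell^2(\Lambda_\ell)$ and $\boldsymbol\Phi\colon\ell^2(\Lambda_n)\to\mathbb U$ are bounded and linear.
- (N2) The entries of all matrices $\mathbf W_\ell$ and sequences $b_\ell\in\mathbb R^{\Lambda_\ell}$ belong to a finite set $\Theta\subset\mathbb R$.

Each row of $\mathbf W_\ell$ has $\ell^2$-norm at most $\|\mathbf W_\ell\|$. By (N2), the number of non-zero entries per row is therefore uniformly bounded. Thus $\mathbf W_\ell$ acts on arbitrary sequences, and the biases need not be square summable. By induction, $z_\ell(\xi)-z_\ell(\xi')$ and $x_\ell(\xi)-x_\ell(\xi')$ lie in $\ell^2$, with norm at most $\|\mathbf W_1\|\cdots\|\mathbf W_\ell\|\,\|\xi-\xi'\|$. In particular, $\mathbf D$ is well defined and Lipschitz continuous.

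Weak convergence of the input gives entrywise convergence of $x_n(\xi)-x_n(0)$ and boundedness in $\ell^2$. Hence $\mathbf D$ automatically satisfies (A3).

**Remark 2.4.** Assumption 2.3 covers all finite ReLU networks. It also covers convolutional networks with finite filters on $\mathbb Z^2$. Another example is a network on an infinite wavelet tree with finite filters shared across scales, followed by a wavelet synthesis $\boldsymbol\Phi$ into $L^2$.

Skip connections, max-pooling, batch normalization with frozen statistics and continuous piecewise affine activations with finitely many kinks are included, since each can be written with finitely many ReLUs per neuron. No structure is imposed on the approximations $\mathbf D_\alpha$.

We collect the entries of $z_0(\xi),\dots,z_n(\xi)$ in one family $Z(\xi)=(Z_\gamma(\xi))_\gamma$. Let $L_0\ge1$ be a common Lipschitz constant of the functions $Z_\gamma$, and set

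$$r(p):=\inf\Big(\{1\}\cup\big\{|Z_\gamma(p)|/L_0\ \big|\ Z_\gamma(p)\ne0\big\}\Big).$$

A *backpropagation derivative* of $\mathbf F$ at $\xi$ is an operator

$$\mathbf J=\mathbf K\boldsymbol\Phi\mathbf A_n\mathbf W_n\cdots\mathbf A_1\mathbf W_1 .$$

Here $\mathbf A_\ell$ is diagonal, with entry $1$ where $z_\ell(\xi)>0$, entry $0$ where $z_\ell(\xi)<0$, and any entry in $[0,1]$ where $z_\ell(\xi)=0$. We fix a positive number $L\ge\|\mathbf K\|\|\boldsymbol\Phi\|\prod_\ell\|\mathbf W_\ell\|$. It bounds $\|\mathbf J\|$ and the Lipschitz constant of $\mathbf F$.

**Lemma 2.5** (Cone property). *Let Assumption 2.3 hold and let $p$ be sparse. Then $r(p)>0$, and for $\|\xi-p\|<r(p)$ the following hold:*

*(a) If $Z_\gamma(p)\neq0$, then $Z_\gamma(\xi)$ is non-zero and has the same sign.*

*(b) $Z$ and $\mathbf F$ are affine on the segment $[p,\xi]$. So is $\mathcal R$ if $\xi\in\ell^1_{\mathbf w}$.*

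*(c) $\mathbf J(\xi-p)=\mathbf F(\xi)-\mathbf F(p)$ for every backpropagation derivative $\mathbf J$ at $\xi$.*

*Proof.* The sequence $x_0(p)=p$ takes finitely many values. Each entry of $z_\ell(p)$ is an element of $\Theta$ plus a bounded number of products of an element of $\Theta$ with an entry of $x_{\ell-1}(p)$. By induction, $Z(p)$ takes finitely many values, so $r(p)>0$.

(a) This follows from $|Z_\gamma(\xi)-Z_\gamma(p)|\le L_0\|\xi-p\|<|Z_\gamma(p)|$.

(b) The functions $t_+$ and $|t|$ are affine on any interval whose endpoints do not have opposite signs. If $x_{\ell-1}$ is affine on $[p,\xi]$, then so is $z_\ell$, and by (a) so is $x_\ell$. This proves the claim for $Z$ and $\mathbf F$. For $\mathcal R$, apply (a) to $z_0$.

(c) By definition, $x_\ell(\xi)=\mathbf A_\ell z_\ell(\xi)$. By (a), also $x_\ell(p)=\mathbf A_\ell z_\ell(p)$. Hence

$$x_\ell(\xi)-x_\ell(p)=\mathbf A_\ell\mathbf W_\ell\big(x_{\ell-1}(\xi)-x_{\ell-1}(p)\big),$$

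and the claim follows by induction. ∎

### 2.3 Variational inequality

In this subsection, Assumption 2.3 holds and all elements of $M$ are sparse. Lemma 2.5(b) gives, for $c\in M$ and $\xi\in\ell^1_{\mathbf w}$,

$$\|\xi-c\|<r(c)\quad\Longrightarrow\quad f\big(\tfrac12(c+\xi)\big)=\tfrac12f(\xi). \tag{5}$$

By compactness there is a finite set $M_0\subset M$ such that the open $\ell^2$-balls with centers $c\in M_0$ and radii $r(c)/8$ cover $M$. Set

$$\varepsilon_0:=\min_{c\in M_0}r(c)/8\in(0,1/8].$$

The radius $r$ need not be bounded away from zero on $M$. The next lemma avoids this difficulty by moving points away from $M$, using only the finitely many centers in $M_0$.

**Lemma 2.6** (Dilation). *If $d(\xi)\le\varepsilon_0$, then there is $c\in M_0$ such that $\xi':=2\xi-c$ satisfies*

$$\|\xi'-c\|<r(c)/2,\qquad f(\xi')=2f(\xi),\qquad d(\xi')=2d(\xi).$$

*Proof.* Choose $q\in M$ with $\mathcal R(\xi-q)=d(\xi)$, and $c\in M_0$ with $\|q-c\|<r(c)/8$. Then $\|\xi-c\|<\varepsilon_0+r(c)/8\le r(c)/4$. This is the first claim, and (5) applied to $\xi'$ gives the second.

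The point $q':=2q-c$ satisfies $\|q'-c\|<r(c)$. By (5) we get $f(q')=2f(q)=0$, so $q'\in M$. Hence

$$d(\xi')\le\mathcal R(\xi'-q')=2d(\xi).$$

Conversely, choose $p'\in M$ with $\mathcal R(\xi'-p')=d(\xi')$. Then $\|p'-c\|<2\varepsilon_0+r(c)/2<r(c)$, so $(c+p')/2\in M$ by (5). Therefore

$$d(\xi)\le\mathcal R\big(\xi-\tfrac12(c+p')\big)=\tfrac12d(\xi').\qquad∎$$

**Proposition 2.7** (Variational inequality). *There are $\beta_1,\beta_2>0$ such that*

$$\forall\xi\in\ell^1_{\mathbf w}\colon\quad\beta_1\,d(\xi)\le\mathcal R(\xi)-\mathcal R^\dagger+\beta_2\|\mathbf F(\xi)-v\|. \tag{6}$$

*Proof.* By Lemma 2.2, $\eta:=\inf\{f(\xi)\mid d(\xi)>\varepsilon_0\}$ is positive. Set $\kappa:=1+2\mathcal R^\dagger/\eta$. If $d(\xi)>\varepsilon_0$, then

$$d(\xi)\le\mathcal R(\xi)+\mathcal R^\dagger\le f(\xi)+2\mathcal R^\dagger\le\kappa f(\xi).$$

If $0<d(\xi)\le\varepsilon_0$, we apply Lemma 2.6 repeatedly until the distance exceeds $\varepsilon_0$. Each application doubles both $d$ and $f$. Thus the error bound $d\le\kappa f$ holds on all of $\ell^1_{\mathbf w}$.

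Take $\beta_1:=1/\kappa$ and $\beta_2:=1+\kappa$. If $\mathcal R(\xi)\ge\mathcal R^\dagger$, then (6) follows directly from the error bound. Otherwise $f(\xi)=\|\mathbf F(\xi)-v\|$, and (6) is the sum of the inequalities

$$\beta_1d(\xi)\le f(\xi),\qquad 0\le\mathcal R(\xi)-\mathcal R^\dagger+d(\xi)\le\mathcal R(\xi)-\mathcal R^\dagger+\kappa f(\xi).\qquad∎$$

### 2.4 Convergence rates

The passage from (6) to an error estimate follows [1, Proposition 2.8]. We state it for points that need not be minimizers, as required in Section 3.

**Proposition 2.8** (Error estimate). *Let (6) hold and let $\|v_\delta-v\|\le\delta$. Suppose that $\xi$ and $g>0$ satisfy*

$$\mathcal S_{\alpha,v_\delta}(\xi)\le\alpha\mathcal R^\dagger+g^2,\qquad\delta+\|\mathbf K(\mathbf D_\alpha(\xi)-\mathbf D(\xi))\|\le g.$$

*Then $d(\xi)\le(g+\alpha\beta_2/2)^2/(\alpha\beta_1)$.*

*Proof.* With $t:=\|\mathbf K\mathbf D_\alpha(\xi)-v_\delta\|$ we have $\|\mathbf F(\xi)-v\|\le t+g$. Therefore

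$$\alpha\beta_1d(\xi)\le g^2-t^2+\alpha\beta_2(t+g)\le g^2+\alpha\beta_2g+(\alpha\beta_2)^2/4.\qquad∎$$

As in [1], let $\Delta_\rho(\alpha):=\sup_{\|\xi\|\le\rho}\|\mathbf D_\alpha(\xi)-\mathbf D(\xi)\|$. The notation $\alpha\asymp\delta$ means that $\alpha(\delta)/\delta$ stays between two positive constants. We denote minimizers of (2) by $\xi_{\alpha,\delta}$ and put $u_{\alpha,\delta}:=\mathbf D_\alpha(\xi_{\alpha,\delta})$.

**Theorem 2.9** (Characterization of the linear rate). *Let Assumptions 2.1 and 2.3 hold. Let $\alpha=\alpha(\delta)\asymp\delta$, and let $\Delta_\rho(\alpha(\delta))=\mathcal O(\delta)$ for some $\rho>\mathcal R^\dagger$. Then the following are equivalent:*

*(a) Every element of $M$ is sparse.*

*(b) The variational inequality (6) holds for some $\beta_1,\beta_2>0$.*

*(c) $\min_{p\in M}\|\xi_{\alpha,\delta}-p\|_{1,\mathbf w}=\mathcal O(\delta)$, uniformly over all data with $\|v_\delta-v\|\le\delta$ and all minimizers.*

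*(d) $\min_{p\in M}\|u_{\alpha,\delta}-\mathbf D(p)\|=\mathcal O(\delta)$, uniformly in the same sense.*

*(e) $\|\mathbf Ku_{\alpha,\delta}-v\|=\mathcal O(\delta)$ for at least one family of data with $\|v_\delta-v\|\le\delta$ and corresponding minimizers.*

*Proof.* Put $g_\delta:=\delta+\|\mathbf K\|\Delta_\rho(\alpha)=\mathcal O(\delta)$. For every $\xi$ with $\|\xi\|\le\rho$, minimality gives

$$\alpha\mathcal R(\xi_{\alpha,\delta})\le\mathcal S_{\alpha,v_\delta}(\xi_{\alpha,\delta})\le\big(\|\mathbf F(\xi)-v\|+g_\delta\big)^2+\alpha\mathcal R(\xi). \tag{7}$$

Taking $\xi\in M$ shows that $\mathcal S_{\alpha,v_\delta}(\xi_{\alpha,\delta})\le\alpha\mathcal R^\dagger+g_\delta^2$. It also shows that, for small $\delta$,

$$\|\xi_{\alpha,\delta}\|\le\mathcal R(\xi_{\alpha,\delta})\le\mathcal R^\dagger+g_\delta^2/\alpha\le\rho. \tag{8}$$

(a) ⇒ (b) is Proposition 2.7.

(b) ⇒ (c) follows from Proposition 2.8 with $g=g_\delta$, which applies because of (8).

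(c) ⇒ (d) follows from $\|u_{\alpha,\delta}-\mathbf D(p)\|\le\Delta_\rho(\alpha)+\operatorname{Lip}(\mathbf D)\|\xi_{\alpha,\delta}-p\|$.

(d) ⇒ (e) holds because $\mathbf K\mathbf D(p)=v$ for all $p\in M$.

(e) ⇒ (a). Let $\xi_k$ be the given minimizer at noise level $\delta_k:=2^{-k}$, with $k$ large. By (e) and (8),

$$\|\mathbf F(\xi_k)-v\|=\mathcal O(\delta_k),\qquad f(\xi_k)\to0 .$$

Applying (7) at level $\delta_{k+1}$ with $\xi=\xi_k$ gives

$$\mathcal R(\xi_{k+1})\le\mathcal R(\xi_k)+C_1\delta_k,$$

with $C_1$ independent of $k$. By Lemma 2.2, $\mathcal R(\xi_k)\to\mathcal R^\dagger$ along a subsequence. Summing the last inequality therefore yields

$$\mathcal R^\dagger\le\mathcal R(\xi_k)+2C_1\delta_k. \tag{9}$$

Now let $p\in M$, let $I$ be a finite non-empty subset of its support, and set

$$h:=|I|^{-1/2}\sum_{\lambda\in I}\operatorname{sign}(p_\lambda)e_\lambda .$$

Then $\|h\|=1$, and for all small $t>0$ we have

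$$\mathcal R(p-th)\le\mathcal R^\dagger-t|I|^{1/2},\qquad\|\mathbf F(p-th)-v\|\le Lt. \tag{10}$$

For large $k$, inequality (7) with $\xi=p-\delta_kh$ gives

$$\mathcal R(\xi_k)\le\mathcal R^\dagger-\delta_k|I|^{1/2}+C_2\delta_k,$$

where $C_2$ does not depend on $I$ or $k$. Together with (9), this shows $|I|^{1/2}\le2C_1+C_2$. Hence the support of $p$ is finite. ∎

The implication (e) ⇒ (a) uses only Assumption 2.1 and the Lipschitz continuity of $\mathbf F$. The use of a penalty rate such as (9) is related to the convex theory in [15].

**Corollary 2.10** (Rates without source condition). *In the setting of Theorem 2.9, the rates (c) and (d) hold in each of the following cases:*

*(a) $\Lambda$ is finite.*

*(b) The $\mathcal R$-minimizing solution is unique and sparse.*

*(c) $\mathbf F$ is injective and $v=\mathbf F(\xi^\dagger)$ for a sparse $\xi^\dagger$.*

*Proof.* In each case all elements of $M$ are sparse. ∎

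Case (a) includes the trained tight frame U-net decoder of [1]. Case (c) extends the sparse rate of [5] from linear synthesis operators to ReLU networks.

**Remark 2.11.** For ReLU synthesis networks, hypothesis (3) holds exactly when $\xi^\dagger$ is unique and sparse. Sufficiency follows from (6). Conversely, (3) gives uniqueness, and [1, Proposition 2.8] with $\mathbf D_\alpha=\mathbf D$ gives statement (e) of Theorem 2.9. For these networks, Theorem 2.9 therefore contains the rate theorem of [1].

One sparse element of $M$ is not enough. For example, take unit weights, $\mathbf K=\operatorname{Id}$, $\mathbf D(\xi)=(\xi_j+2^{-j}\xi_0)_{j\ge1}$ and $v=(2^{-j})_{j\ge1}$. Then $M$ contains both $e_0$ and $(0,\tfrac12,\tfrac14,\dots)$.

**Remark 2.12.** No other parameter choice improves the result. Let $\mathbf D_\alpha=\mathbf D$, let $p,I,h$ be as in (10), and take $v_\delta:=\mathbf F(p-\delta h/L)$ for small $\delta$. For every $\alpha>0$, each minimizer satisfies $\mathcal R(\xi_{\alpha,\delta})\le\mathcal R(p-\delta h/L)$. Hence

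$$d(\xi_{\alpha,\delta})\ge\mathcal R^\dagger-\mathcal R(\xi_{\alpha,\delta})\ge|I|^{1/2}\delta/L .$$

So the order $\delta$ in Theorem 2.9(c) is optimal unless $M=\{0\}$. If $M$ contains a non-sparse element, then no parameter choice, a priori or a posteriori, achieves this order uniformly over the data.

## 3 Iterative minimization

In practice, (2) is minimized by a local method. Rates for critical points with a non-convex penalty and a linear operator are derived in [16] under a source condition. Global guarantees for ReLU generators are known under conditions on the weight distribution and the measurements [17]. The results below are local, but need none of these conditions.

Throughout this section, Assumption 2.3 holds, all elements of $M$ are sparse, $\mathbf D_\alpha=\mathbf D$, and $\|v_\delta-v\|\le\delta$. We use the open neighborhood

$$\mathcal N:=\bigcup_{p\in M}\{\xi\in\ell^2(\Lambda)\mid\|\xi-p\|<r(p)\}$$

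of $M$, which does not depend on $\alpha$ or $\delta$. The main tool is Lemma 2.5(c). It is the tangential cone condition of [18] with constant zero, for pairs consisting of a sparse point and a point close to it.

### 3.1 Critical points

We call $\xi$ *critical* if $-2\mathbf J^*(\mathbf F(\xi)-v_\delta)\in\alpha\,\partial\mathcal R(\xi)$ for some backpropagation derivative $\mathbf J$ at $\xi$. For the residuals $y_\delta:=\mathbf F(\xi)-v_\delta$ and $y:=\mathbf F(\xi)-v$, we have $\|y_\delta-y\|\le\delta$ and thus

$$-2\langle y_\delta,y\rangle\le\delta^2-\|y_\delta\|^2-\|y\|^2. \tag{11}$$

**Proposition 3.1** (Rate for critical points). *Let $\alpha>0$, and let $\xi\in\mathcal N\cap\ell^1_{\mathbf w}$ be a critical point or a local minimizer of $\mathcal S_{\alpha,v_\delta}$. Then*

$$d(\xi)\le\frac{(\delta+\alpha\beta_2/2)^2}{\alpha\beta_1}.$$

*In particular, $d(\xi)=\mathcal O(\delta)$ for $\alpha\asymp\delta$.*

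*Proof.* Choose $p\in M$ with $\|\xi-p\|<r(p)$. If $\xi$ is critical, then the subgradient inequality, Lemma 2.5(c) and (11) give

$$\alpha(\mathcal R(\xi)-\mathcal R^\dagger)\le-2\langle y_\delta,\mathbf J(\xi-p)\rangle=-2\langle y_\delta,y\rangle\le\delta^2-\|y_\delta\|^2 .$$

If $\xi$ is a local minimizer, we use that $\mathcal S_{\alpha,v_\delta}$ is convex on $[p,\xi]$ by Lemma 2.5(b). This gives $\mathcal S_{\alpha,v_\delta}(\xi)\le\mathcal S_{\alpha,v_\delta}(p)$.

In both cases $\mathcal S_{\alpha,v_\delta}(\xi)\le\alpha\mathcal R^\dagger+\delta^2$, and Proposition 2.8 applies with $g=\delta$. ∎

### 3.2 Soft thresholding with continuation

Fix a step size $0<s\le1/(4L^2)$. We consider the iteration

$$\xi^{i+1}:=\operatorname{prox}_{s\alpha\mathcal R}\big(\xi^i-2s\,\mathbf J_i^*(\mathbf F(\xi^i)-v_\delta)\big), \tag{12}$$

where $\mathbf J_i$ is any backpropagation derivative at $\xi^i$. The proximal map is entrywise soft thresholding at the levels $s\alpha w_\lambda$. A *stage* of length $T$ computes $\xi^1,\dots,\xi^T$ from $\xi^0$ and returns one of them with the smallest value of $\mathcal S_{\alpha,v_\delta}$. Set $C_0:=(3\beta_2+4)^2/\beta_1$.

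**Lemma 3.2** (One stage). *Let $\alpha\ge\delta$ and $T\ge1$. Suppose that some $p\in M$ satisfies $\|\xi^0-p\|<r(p)$ and $\|\xi^0-p\|^2\le2s\alpha^2T$. Then the output $\hat\xi$ of the stage satisfies $d(\hat\xi)\le C_0\alpha$.*

*Proof.* Consider one step $\xi\mapsto\xi^+$ of (12) with $\|\xi-p\|<r(p)$. Put

$$\tau:=\|\xi^+-\xi\|,\qquad G:=\frac{\|\xi-p\|^2-\|\xi^+-p\|^2}{2s}.$$

We have $(\xi-\xi^+)/s-2\mathbf J^*y_\delta\in\alpha\,\partial\mathcal R(\xi^+)$. The subgradient inequality, Lemma 2.5(c) and (11) give

$$\begin{aligned}
\alpha(\mathcal R(\xi^+)-\mathcal R^\dagger)
&\le\tfrac1s\langle\xi-\xi^+,\xi^+-p\rangle-2\langle y_\delta,\mathbf J(\xi^+-p)\rangle\\
&=G-\tfrac{\tau^2}{2s}-2\langle y_\delta,\mathbf J(\xi^+-\xi)\rangle-2\langle y_\delta,y\rangle\\
&\le G-2L^2\tau^2+\big(\|y_\delta\|^2+L^2\tau^2\big)+\big(\delta^2-\|y_\delta\|^2-\|y\|^2\big)\\
&=G+\delta^2-\big(\|y\|^2+L^2\tau^2\big).
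\end{aligned}$$

Moreover, $\|\mathbf F(\xi^+)-v\|^2\le2(\|y\|^2+L^2\tau^2)$. Hence

$$E(\xi^+):=\tfrac12\|\mathbf F(\xi^+)-v\|^2+\alpha(\mathcal R(\xi^+)-\mathcal R^\dagger)\le G+\alpha^2. \tag{13}$$

Suppose that $E(\xi^i)>2\alpha^2$ for all $i=1,\dots,T$. By (13) and induction, the iterates stay in the open ball of radius $r(p)$ around $p$, and each step decreases $\|\xi^i-p\|^2$ by more than $2s\alpha^2$. This contradicts $\|\xi^0-p\|^2\le2s\alpha^2T$.

Thus $E(\xi^i)\le2\alpha^2$ for some $i\in\{1,\dots,T\}$. Let $t:=\|\mathbf F(\xi^i)-v\|$. By (6) we have $t^2/2-\alpha\beta_2t\le2\alpha^2$, so $t\le(2\beta_2+2)\alpha$. Consequently,

$$\mathcal S_{\alpha,v_\delta}(\hat\xi)-\alpha\mathcal R^\dagger\le\mathcal S_{\alpha,v_\delta}(\xi^i)-\alpha\mathcal R^\dagger\le(t+\delta)^2+2\alpha^2\le(2\beta_2+4)^2\alpha^2 .$$

Proposition 2.8 with $g=(2\beta_2+4)\alpha$ completes the proof. ∎

To start the next stage, we need a solution $p$ close to $\hat\xi$ whose ball of radius $r(p)$ contains $\hat\xi$. The nearest solution may fail this requirement, because it can lie very close to a kink of the network. The dilation lemma provides a suitable solution at every scale.

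**Lemma 3.3** (Centers at all scales). *There is $\varepsilon_1>0$ with the following property. For every integer $k\ge0$ and every $\xi$ with $d(\xi)\le2^{-k}\varepsilon_1$, there is $p\in M$ such that*

$$\|\xi-p\|<\min\{r(p),2^{-k}\varepsilon_0\}.$$

*Proof.* Cover $M$ by finitely many open $\ell^2$-balls with centers $p\in M$ and radii $\min\{r(p),\varepsilon_0\}/2$. Let $\varepsilon_1$ be the smallest of these radii. The claim for $k=0$ follows from the triangle inequality.

Assume the claim for $k$, and let $d(\xi)\le2^{-k-1}\varepsilon_1$. Take $c$ and $\xi'$ from Lemma 2.6. Since $d(\xi')\le2^{-k}\varepsilon_1$, there is $p'\in M$ with

$$\|\xi'-p'\|<\min\{r(p'),2^{-k}\varepsilon_0\}.$$

Then $\|p'-c\|<\varepsilon_0+r(c)/2<r(c)$. By (5) and Lemma 2.5(b), the point $p:=(c+p')/2$ belongs to $M$ and satisfies $Z(p)=(Z(c)+Z(p'))/2$.

We now use Lemma 2.5(a) with center $c$. If $Z_\gamma(p')=0$, then $Z_\gamma(c)=0$ and hence $Z_\gamma(p)=0$. Otherwise $Z_\gamma(c)$ vanishes or has the sign of $Z_\gamma(p')$, so $|Z_\gamma(p)|\ge|Z_\gamma(p')|/2$. It follows that $r(p)\ge r(p')/2$. Since $\|\xi-p\|=\|\xi'-p'\|/2$, this proves the claim for $k+1$. ∎

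We combine the stages by halving the regularization parameter. This is the continuation strategy known from convex sparse recovery [19]; compare also restarts under sharpness conditions [20].

**Theorem 3.4** (Linear rate in logarithmically many steps). *Let $0<\alpha_0\le\varepsilon_1/C_0$, let $T\ge1/(2s\alpha_0^2)$ be an integer, and let $0<\delta\le\alpha_0$. For $j=0,\dots,j_\delta:=\lfloor\log_2(\alpha_0/\delta)\rfloor$, run a stage of length $T$ with parameter $\alpha_j:=2^{-j}\alpha_0$. Start the first stage at any point of $\mathcal N$, and each later stage at the previous output. Then the final output $\hat\xi$ is obtained after $T(1+j_\delta)=\mathcal O(\log(1/\delta))$ steps and satisfies:*

*(a) $\min_{p\in M}\|\hat\xi-p\|_{1,\mathbf w}\le2C_0\delta$.*

*(b) $\min_{p\in M}\|\mathbf D(\hat\xi)-\mathbf D(p)\|\le2C_0\operatorname{Lip}(\mathbf D)\,\delta$.*

*Proof.* We show by induction that the starting point $\xi^0$ of stage $j$ satisfies

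$$\|\xi^0-p\|<\min\{r(p),2^{-j}\}\quad\text{for some }p\in M. \tag{14}$$

For $j=0$ this holds because $\xi^0\in\mathcal N$ and $r\le1$.

Assume (14) for some $j\le j_\delta$. We have $\alpha_j\ge\delta$ and $4^{-j}\le2s\alpha_j^2T$. By Lemma 3.2, the output $\hat\xi_j$ of stage $j$ satisfies

$$d(\hat\xi_j)\le C_0\alpha_j\le2^{-j}\varepsilon_1 .$$

Since $\varepsilon_0\le1/2$, Lemma 3.3 gives (14) for $j+1$.

Finally, $\alpha_{j_\delta}<2\delta$ yields (a), and (b) follows from the Lipschitz continuity of $\mathbf D$. ∎

The constant $C_0$ does not depend on $\alpha_0$. If no admissible $\alpha_0$ is known, one may therefore let $\alpha_0=\alpha_0(\delta)\ge\delta$ tend to zero slowly. For small $\delta$ this preserves the error bounds, at the cost of $\mathcal O(\alpha_0^{-2}\log(1/\delta))$ steps.

## 4 Other synthesis networks

We now show that sparsity gives no rate at all outside the class of Assumption 2.3, even when the solution is unique and has a single non-zero entry. Let $\Lambda=\{0,1,2,\dots\}$, $w_\lambda=1$, $\mathbb U=\mathbb V=\ell^2(\{1,2,\dots\})$, $v=0$ and $\mathbf D_\alpha=\mathbf D$.

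**Theorem 4.1** (Arbitrarily slow convergence). *Consider networks of the form (4) with $n=1$, modified in one of the following ways:*

*(a) Conditions (N1) and (N2) hold, but the ReLU is replaced by a given Lipschitz function $\sigma$ that is differentiable and not affine on some open interval.*

*(b) The activation is the ReLU and (N1) holds, but (N2) is dropped.*

*In both cases there is a Lipschitz, weakly sequentially continuous network $\mathbf D$ with the following property. For every $\varphi\colon(0,\infty)\to(0,\infty)$ with $\varphi(\delta)\to0$ as $\delta\to0$, there is a compact injective $\mathbf K$ such that $M=\{e_0\}$ and, for every small $\delta$, there are data $\|v_\delta\|\le\delta$ with*

$$\|\xi_{\alpha,\delta}-e_0\|\ge\varphi(\delta)\qquad\text{for all }\alpha>0\text{ and all minimizers }\xi_{\alpha,\delta}.$$

*Proof.* We first construct Lipschitz functions $\chi,\psi\colon\mathbb R\to\mathbb R$ with $\chi(0)=\psi(0)=0$ and

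$$\chi(t)=o(t)\ \text{ as }t\downarrow0,\qquad\chi\ne0\ \text{ on }(0,2],\qquad\psi(t)/t\ge1\ \text{ for }0<|t|\le1. \tag{15}$$

In case (a), choose a compact subinterval on which $\sigma$ is not affine, and subtract the chord from $\sigma$. After a possible change of sign, the difference has a positive maximum. Let $a_0$ be its largest maximizer, which is an interior point. Choose $a_1$ with $\sigma'(a_1)\neq0$, and set

$$\chi(t):=\sigma(a_0+\varepsilon t)+\sigma(a_0-\varepsilon t)-2\sigma(a_0),\qquad\psi(t):=\frac{2\,(\sigma(a_1+\varepsilon t)-\sigma(a_1))}{\varepsilon\,\sigma'(a_1)}.$$

For small $\varepsilon>0$, the choice of $a_0$ gives $\chi\ne0$ on $(0,2]$. Differentiability at $a_0$ and $a_1$ gives the other two properties in (15).

In case (b), take

$$\psi(t):=t_+-(-t)_+,\qquad\chi(t):=\sum_{i\ge1}2^{-i}\big(2^{-i}(t-2^{-i})\big)_+ .$$

Then $0<\chi(t)\le\frac43t^3$ for $t>0$, so (15) holds.

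Now define

$$\mathbf D(\xi)_1:=\psi(\xi_1)-\chi(1-\xi_0),\qquad\mathbf D(\xi)_j:=\psi(\xi_j)-\psi(\xi_{j-1})\quad(j\ge2).$$

This is a network of the required type. It is Lipschitz, and each output entry depends continuously on two input entries, so it is weakly sequentially continuous.

We have $\mathbf D(e_0)=0$. Suppose that $\mathbf D(\xi)=0$ and $\mathcal R(\xi)\le1$. Then $\psi(\xi_j)=\chi(1-\xi_0)$ for all $j\ge1$. Since $\xi_j\to0$, we get $\chi(1-\xi_0)=0$. By (15), $\xi_0=1$, and hence $\xi=e_0$. Thus $M=\{e_0\}$ for every injective $\mathbf K$.

For $k\ge1$, choose $t_k\in(0,1]$ with $k|\chi(t_k)|\le t_k/2$. By (15) and the intermediate value theorem, there is $s_k$ with $\psi(s_k)=\chi(t_k)$ and $|s_k|\le|\chi(t_k)|$. The sequence

$$\zeta_k:=(1-t_k)e_0+s_k(e_1+\dots+e_k)$$

then satisfies

$$\mathbf D(\zeta_k)=-\chi(t_k)e_{k+1},\qquad\mathcal R(\zeta_k)\le1-t_k/2 .$$

Choose a strictly decreasing null sequence $(\delta_k)$ such that $\varphi\le t_k/2$ on $(0,\delta_k]$, and define $\mathbf Ke_k:=\delta_ke_k$. For $\delta\in(\delta_{k+1},\delta_k]$, take $v_\delta:=\mathbf F(\zeta_k)$. Then $\|v_\delta\|\le\delta_{k+1}<\delta$.

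Because $\zeta_k$ fits these data exactly, every minimizer satisfies $\mathcal R(\xi_{\alpha,\delta})\le\mathcal R(\zeta_k)\le1-t_k/2$. Its entry with index $0$ therefore differs from $1$ by at least $t_k/2\ge\varphi(\delta)$. ∎

**Remark 4.2.** Theorems 2.9 and 4.1 give a dichotomy for Lipschitz activations that are differentiable outside a finite set. If the activation is piecewise affine, then sparsity of all $\mathcal R$-minimizing solutions implies the linear rate for every network satisfying (N1) and (N2). For every other such activation, including tanh, sigmoid and softplus, it implies no rate. A rate theorem for those networks needs an additional hypothesis, such as (3).

## 5 Summary and outlook

For ReLU networks with finitely many distinct weights and biases, we have shown that deep synthesis regularization converges linearly exactly when all penalty-minimizing solutions are sparse. The variational inequality assumed in [1] becomes a consequence of the architecture, in a stronger norm and without uniqueness. The same rate holds for nearby critical points and is reached by a thresholding iteration in logarithmically many steps. The counterexamples show that the conditions on the activation and the parameters cannot be dropped.

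Our constants come from a compactness argument and depend on $\mathbf K$, $\mathbf D$, the weights and $v$. Computable bounds for trained networks remain to be found. The iteration is analyzed only for the exact network and for starting points in $\mathcal N$. It would be useful to know when an encoder, as used in [1], provides such a starting point. Explicit rates for non-sparse solutions are also left open.
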